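# On the Memory Threshold for Approximately Solving Multistage Limited Memory Influence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limited memory influence diagrams keep strategies small by restricting what an agent remembers. Previous work has shown that exact planning is NP-hard even with no memory and binary variables. This leaves open how the amount of memory affects approximate planning. We study that question for single-agent diagrams with $n$ stages, rewards in $[0,1]$, a hidden Markov state with $k$ values and a memory with $m$ states. The number $m$ (in unary) and the sets of actions and observations are part of the input. A strategy whose expected utility is within $200\,n^2m^{-2/(k-1)}$ of the perfect recall optimum can be found in polynomial time. Our main result is that this guarantee is the best possible, up to an absolute constant, even if the competitor must also use limited memory. For all fixed $k,n\ge2$, it is NP-hard to come within $n^2m^{-2/(k-1)}/600$ of the best $m$-state strategy. This holds even when an arbitrarily small constant fraction of the memory suffices to match perfect recall. For a binary hidden state we determine the threshold up to a factor of $16/9$ for large $m$. With two stages we determine it asymptotically exactly, as $4/(27m^2)$.

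*Keywords:* decision theory, influence diagrams, finite-state controllers, probabilistic planning, hardness of approximation.

## 1. Introduction

An agent that cannot see the state of its environment may need its entire history to act optimally. Limited memory influence diagrams (limids) [1] avoid the resulting exponentially large strategies by fixing in advance what the agent may remember. Mauá, de Campos and Zaffalon [2] asked which size of strategy makes planning efficient. They showed that exact planning is NP-hard for the smallest strategies of all, even in polytrees with binary variables and several value nodes.

Their reduction depends on exponentially small differences in expected utility. This is unavoidable, because diagrams of bounded treewidth and bounded variable cardinality admit a fully polynomial-time approximation scheme [3]. That scheme, however, treats the size of the memory as a constant. It does not tell us what happens when the memory is a resource that the designer can increase.

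We address this case for diagrams that describe a partially observable Markov decision process controlled through a memory variable, in the spirit of [4]. There are $n$ stages with rewards in $[0,1]$, $k$ hidden states and $m$ memory states. The sets of actions and observations can be large, and an observation may depend on both ends of a state transition. Table 1 lists the results. The last column is the main contribution.

Table 1: Additive error with respect to the best $m$-state strategy. Here $\eta>0$ is any small constant, hardness holds for each fixed $k$ and $n$, and the last two rows assume $m\ge3$.

| hidden states | stages | polynomial time | NP-hard |
|---|---|---|---|
| $k\ge2$ | $n\ge2$ | $200\,n^2\,m^{-2/(k-1)}$ | $\frac1{300}\,n(n-1)\,m^{-2/(k-1)}$ |
| two | $n\ge2$ | $(\frac2{27}+\eta)\,n(n-1)/(m-2)^2$ | $(\frac1{24}-\eta)\,n(n-1)/m^2$ |
| two | two | $(\frac4{27}+\eta)/(m-2)^2$ | $(\frac4{27}-\eta)/m^2$ |

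The first row can be read as a threshold on memory. Planning to accuracy $\varepsilon$ takes polynomial time when $m\ge(200n^2/\varepsilon)^{(k-1)/2}$, and it is NP-hard when $m=(n^2/(600\varepsilon))^{(k-1)/2}$. Thus planning becomes tractable once strategies are *large* enough, and fewer than $9(k-1)$ bits of memory separate the two regimes. Moreover, the hardness persists under the promise that $m/D$ memory states suffice to match perfect recall, for any constant $D$. Knowing that a smaller perfect strategy exists does not let an efficient algorithm improve on the worst-case cost of forgetting by more than an absolute factor, unless P = NP.

Earlier hardness results for partially observable processes and their controllers [5–8] use a number of hidden states that grows with the instance. Bovy et al. [9] found that additional memory lowers the complexity of certain multi-environment problems from $\exists\mathbb R$-complete to NP-complete. Kutay, Eryilmaz and Shroff [10] bound the loss of finite-memory controllers relative to perfect recall, from below by information theory and from above by quantization. With a single stage, our problem is one of clustering beliefs. Such problems are solved by dynamic programming on the line [11] and can be NP-hard to solve exactly in the plane [12]. The exponent $2/(k-1)$ is the classical one for approximating convex bodies by polytopes [13–15], and we claim no novelty for it.

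Section 2 defines the diagrams and Section 3 gives the algorithms. Section 4 proves the hardness results by a reduction from label cover, and extends them to discounted finite-state controllers.

## 2. Multistage Limited Memory Influence Diagrams

The following example illustrates the setting.

> A machine is in one of $k$ hidden conditions. On each of $n$ shifts, a technician reads a sensor and the code left by the previous shift. The technician replaces that code with one of $m$ codes, and performs the maintenance procedure listed for the new code. The procedure yields a reward that depends on the condition of the machine, and it affects the next condition and the next reading. The goal is to write the instructions for all shifts so as to maximize the expected total reward.

A *multistage limid* has, for each $t=1,\dots,n$, a hidden state $S_t\in\{1,\dots,k\}$, an observation $O_t$, two decision variables $M_t\in\{1,\dots,m\}$ and $A_t$, and a value variable. We call $M_t$ the memory and $A_t$ the action. The diagram is specified by the rational tables

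$$p^o(i)=P(S_1=i,O_1=o),\qquad T_t^{a,o}(i,j)=P(S_{t+1}=j,O_{t+1}=o\mid S_t=i,A_t=a),$$

and by rewards $r_t^a(i)\in[0,1]$. The utility is $U=\sum_t r_t^{A_t}(S_t)$. We write $d=k-1$ and assume $d\ge1$.

The parents of $M_t$ are $M_{t-1}$ and $O_t$ (only $O_1$ if $t=1$), and the only parent of $A_t$ is $M_t$. These diagrams are loopy, but have bounded treewidth. An *$m$-state strategy* $\delta$ gives each decision variable as a function of its parents. Since these functions are tables, we take $m$ to be encoded in unary. The expected utility $E[U|\delta]$ can then be computed in polynomial time. We denote its maximum by $\mathrm{MEU}_m$. Randomization does not raise this maximum, as the random choices can be fixed in advance.

Under *perfect recall*, the action $A_t$ may depend on $O_1,\dots,O_t$. The corresponding optimum $\mathrm{MEU}_\infty$ is described by the usual recursion [16]. For a nonnegative row vector $p$, let

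$$F_t(p)=\max_a\Big(p\,r_t^a+\sum_oF_{t+1}(p\,T_t^{a,o})\Big),\tag{1}$$

where the sum is absent for $t=n$. Then $\mathrm{MEU}_\infty=\sum_oF_1(p^o)$. Each $F_t$ is positively homogeneous. A vector $p$ whose entries sum to one is called a *belief*.

## 3. Planning with Enough Memory

We use point-based value iteration [17, 18] with a pruning rule. It builds sets $\Gamma_n,\dots,\Gamma_1$ of column vectors. Given $\Gamma_{t+1}$ and a belief $p$, the *backup* $\beta_t(p)$ is a vector of the form

$$r_t^a+\sum_oT_t^{a,o}\alpha_o,\qquad \alpha_o\in\Gamma_{t+1},\tag{2}$$

whose product with $p$ is largest. The sum is again absent for $t=n$. A backup takes polynomial time, because for each action the vectors $\alpha_o$ can be chosen separately.

**Algorithm 1** Pruned backups with rational tolerance $0<\eta\le1$.

> **for** $t=n,\dots,1$ **do**
> &emsp; $\Gamma_t\leftarrow\emptyset$
> &emsp; **for** each belief $p$ whose entries are multiples of $1/\lceil k/\eta\rceil$ **do**
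> &emsp;&emsp; **if** $p\,\beta_t(p)>p\,\alpha+n\eta$ for all $\alpha\in\Gamma_t$ **then** add $\beta_t(p)$ to $\Gamma_t$

The vectors in $\Gamma_t$ can serve as the memory states of stage $t$. In the state (2), the agent performs $a$ and moves to $\alpha_o$ on observing $o$. By induction, the $i$th entry of that vector is then the expected reward from stage $t$ onwards when $S_t=i$. In particular, $\Gamma_t\subseteq[0,n+1-t]^k$.

The next lemma bounds the size of these sets. Its device of adding a point to a gradient goes back to [14, 19].

**Lemma 1.** *Algorithm 1 runs in time polynomial in the input size and $(11/\eta)^d$. For every $t$ we have $|\Gamma_t|\le(81/\eta)^{d/2}$, and $\max_{\alpha\in\Gamma_t}p\,\alpha\ge F_t(p)-2n^2\eta$ for every belief $p$.*

PROOF. There are at most $(e(x/d+1))^d$ nonnegative integer $d$-vectors with sum at most $x$. Hence at most $(11/\eta)^d$ beliefs are scanned per stage. The denominators in the backups divide the product of all input denominators, so the time bound follows.

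Suppose that $\alpha$ is added at the belief $p$, and $\alpha'$ is added later at $p'$. Then $p(\alpha-\alpha')\ge0$ and $p'(\alpha'-\alpha)>n\eta$, whence $(p-p')(\alpha-\alpha')>n\eta$. For $i\le d$, put

$$x_i=kp_i,\qquad y_i=1+(\alpha_i-\alpha_k)/n,\qquad z_i=x_i+y_i,$$

and define $x',y',z'$ likewise. We get $(x-x')\cdot(y-y')>k\eta$, and so $\sum_i(z_i-z_i')^2>4k\eta$. Thus $z$ and $z'$ differ by more than $2\sqrt\eta$ in some coordinate. Also, $z\ge0$ and $\sum_iz_i\le k+2d\le4d$. The integer vectors $\lfloor z/(2\sqrt\eta)\rfloor$ are therefore distinct and nonnegative, with sum at most $2d/\sqrt\eta$. There are at most $(3e/\sqrt\eta)^d\le(81/\eta)^{d/2}$ of them.

Any belief $p$ is within $\ell_1$ distance $\eta$ of a scanned belief $p'$. Some $\alpha\in\Gamma_t$ satisfies $p'\alpha\ge p'\beta_t(p')-n\eta\ge p'\beta_t(p)-n\eta$. It follows that $p\,\alpha\ge p\,\beta_t(p)-2n\eta$. For each action, the vectors $p\,T_t^{a,o}$ have total mass one. By (1), each stage thus adds at most $2n\eta$ to the error. □

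**Theorem 2.** *Given a multistage limid, one can compute in polynomial time an $m$-state strategy $\delta$ with $E[U|\delta]\ge\mathrm{MEU}_\infty-200\,n^2m^{-2/d}$. The degree of the polynomial does not depend on $k$ or $n$.*

PROOF. Let $\mu=\lfloor m^{1/d}\rfloor$. If $\mu<9$, the allowed error exceeds $n$ and any strategy will do. Otherwise, apply Lemma 1 with $\eta=81/\mu^2$. Then $|\Gamma_t|\le m$ and $(11/\eta)^d\le m^2$. Since $\mu\ge0.9\,m^{1/d}$, we have $\eta\le100\,m^{-2/d}$. On the first observation $o$, start in the state $\alpha\in\Gamma_1$ that maximizes $p^o\alpha$. □

For a binary hidden state we can do better by adding a forward pass.

**Theorem 3.** *Given a multistage limid with $k=2$ and $m\ge3$, and a rational $0<\varepsilon\le1$, one can compute in time polynomial in the input size and $1/\varepsilon$ an $m$-state strategy $\delta$ with*

$$E[U|\delta]\ge\mathrm{MEU}_m-\frac{2n(n-1)}{27(m-2)^2}-\varepsilon.$$

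PROOF. Run Algorithm 1 with $\eta=\varepsilon/(2n^2)$, and then fix the policies in the order $t=1,\dots,n$. At stage $t$ we know the vectors $p^{j,o}=P(S_t=\cdot\,,M_{t-1}=j,O_t=o)$, where $j$ is absent for $t=1$. By Lemma 8 in the appendix, we can find a set $\Gamma'_t\subseteq\Gamma_t$ of size at most $m$ that maximizes $\sum_{j,o}\max_{\alpha\in\Gamma_t'}p^{j,o}\alpha$. Its elements are the memory states of stage $t$. The pair $(j,o)$ is sent to its best vector, and each vector prescribes its action in (2).

Let $\Phi_t$ be that maximum plus the expected reward of the stages before $t$. Then $\Phi_n=E[U|\delta]$. By (2), $\Phi_t$ is at most the value that $\Phi_{t+1}$ would have if all of $\Gamma_{t+1}$ could be used. Lemma 8 therefore gives

$$\Phi_{t+1}\ge\Phi_t-\frac{4(n-t)}{27(m-2)^2}.$$

Finally, let $p_j=P(S_1=\cdot\,,M_1=j)$ under an optimal $m$-state strategy. Then

$$\mathrm{MEU}_m\le\sum_{j=1}^mF_1(p_j)\le\sum_{j=1}^m\max_{\alpha\in\Gamma_1}p_j\alpha+\varepsilon\le\Phi_1+\varepsilon,$$

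because the middle sum uses at most $m$ vectors and the $p_j$ are obtained by grouping the vectors $p^o$. Summing the losses over $t=1,\dots,n-1$ proves the result. □

## 4. Improving on These Guarantees is NP-Hard

We reduce from the *label cover problem*, which is stated as follows.

> We are given a bipartite graph with sides $Q$ and $W$, regular on each side, a set $\Sigma$ of labels, and a map $\pi_{qv}:\Sigma\to\Sigma$ for each edge $qv$. An edge is satisfied by a labeling of the vertices if $\pi_{qv}$ maps the label of $q$ to that of $v$. What is the largest fraction of edges that can be satisfied?

That fraction is the *value* of the instance. By the PCP theorem [20] and parallel repetition [21], for every $\zeta>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish value one from value at most $\zeta$ (see [22] for the regular form). We call the elements of $Q$ *questions*.

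The idea of the reduction is as follows. At each stage the agent observes a point of a fine grid, and must report that point and answer a question attached to it. The answer determines the distribution of the next point. Consistent answers confine the points to a small part of the grid, which fits in memory. If the instance has small value, the points are nearly uniform however the agent answers, so they must be rounded. The hidden state changes slowly, and it carries each forgotten rounding error into all later stages. This accounts for the factor $n^2$.

### 4.1. Tracking Diagrams

For $x,y\in\mathbb R^d$, let $\langle x,y\rangle=\frac1d\sum_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$. Let $K=[-\frac12,\frac12]^d$. We represent the hidden state by the vector $X_t\in\mathbb R^d$ whose $i$th entry is $d-\frac12$ if $S_t=i$, and $-\frac12$ otherwise. For $u\in K$, let $P_u$ be the distribution that gives probability $(u_i+\frac12)/d$ to each state $i\le d$, and the rest to state $k$. Under $P_u$, the vector $X_t$ has mean $u$.

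A *tracking diagram* is given by a finite set $\mathcal C\subseteq K$ of rational *points* and a rational $\rho\in(0,1)$, together with the following distributions. Observations are points. The first has a given distribution, and $S_1$ is drawn from $P_{O_1}$. An action $A_t=(C_t,L_t)$ consists of a point $C_t$, called the *report*, and a label $L_t$. The observation $O_{t+1}$ is drawn from a given distribution that depends on $A_t$ alone. We require that

$$u=C_t+(O_{t+1}-C_t)/\rho\in K.\tag{3}$$

With probability $1-\rho$ the hidden state stays unchanged, and otherwise it is redrawn from $P_u$.

The *tracking error* of a strategy is defined by

$$e_0=0,\qquad e_t=(1-\rho)e_{t-1}+O_t-C_t.\tag{4}$$

We now choose rewards that penalize this error, by combining the quadratic scoring rule [23] with potential-based shaping [24]. Let $R=1$ if $d=1$, and $R=4$ otherwise.

**Lemma 4.** *For any tracking diagram, one can compute in polynomial time rewards in $[0,1]$, and the resulting number $\mathrm{MEU}_\infty$, such that every strategy $\delta$ satisfies*

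$$\mathrm{MEU}_\infty-E[U|\delta]\ \ge\ \frac1{R+16n\rho}\sum_{t=1}^nE\|e_t\|^2,$$

*and every strategy that always reports $C_t=O_t$ attains $\mathrm{MEU}_\infty$.*

PROOF. Let $s_c(x)=2\langle c,x\rangle-\|c\|^2=\|x\|^2-\|x-c\|^2$, which is affine in $x$. Let $w_t=n+1-t$, and define

$$f_t(S_t,A_t)=w_t\,s_{C_t}(X_t)-w_{t+1}\,E\big[s_{O_{t+1}}(X_{t+1})\mid S_t,A_t\big],\tag{5}$$

where the last term is zero for $t=n$.

We first bound the range of $f_t$. For $c\in K$, the score $s_c(X_t)$ lies in $[-\frac34,\frac14]$ if $d=1$, and in $[-2,2]$ in general. By (3), the points $O_{t+1}$ and $C_t$ differ by at most $\rho$ in each coordinate. The entries of $X_t$ have average absolute value at most $3/2$, so the scores of these two points at $X_t$ differ by at most $4\rho$. The state changes with probability at most $\rho$, which contributes at most another $4\rho$. Hence $|f_t-s_{C_t}(X_t)|\le8n\rho$, and $f_t$ lies in a fixed interval of length $R+16n\rho$. We obtain the rewards by rescaling that interval to $[0,1]$.

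Now fix any strategy, possibly with perfect recall. Since $O_{t+1}$ is independent of $S_t$ given the past observations, induction on $t$ gives

$$E[X_t\mid O_1,\dots,O_t]=C_t+e_t=O_t+(1-\rho)e_{t-1}.$$

Consequently, $E[s_{O_t}(X_t)-s_{C_t}(X_t)]=E\|e_t\|^2-(1-\rho)^2E\|e_{t-1}\|^2$. Summing (5), we find

$$E\sum_tf_t=w_1E\|O_1\|^2-\sum_t\big(w_t-(1-\rho)^2w_{t+1}\big)\,E\|e_t\|^2.\tag{6}$$

The first term does not depend on the strategy. Each coefficient in the last sum is at least $w_t-w_{t+1}=1$, and the sum vanishes if $C_t=O_t$ for all $t$. □

### 4.2. The Reduction

The construction depends on constants that are fixed before the instance is read. They are $D,\Lambda\ge1$, rationals $\rho,\tau\in(0,\frac14)$, and positive integers $b,\ell,J$ with

$$b^2\ge4d\Lambda/\tau^3,\qquad \ell\ge b,\qquad J\ge D(\ell/b)^d.$$

We start from a label cover instance whose value is either one or at most $\tau^2/J$.

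A *tag* is a triple $(v,\varphi,j)$, where $v\in W$, $\varphi$ is a map from $\Sigma$ to $\{1,\dots,J\}$, and $1\le j\le J$. Let $\mathcal T$ be the set of tags. The *random tag of a question $q$ and a label $a$* is

$$\big(v,\ \varphi,\ \varphi(\pi_{qv}(a))\big),$$

where $v$ is a uniform neighbor of $q$ and $\varphi$ is a uniform map, drawn independently. Gadgets that turn inconsistent labels into poor coverage are familiar from [22].

Take the cube of side $1-2\tau$ centered at the origin, and divide it into equal cubes on three levels.

1. Divide it into $\lceil1/(\rho\tau)\rceil^d$ *blocks*.
2. Divide each block into $(|Q||\mathcal T|)^d$ *cells*. Assign a question and a tag to each cell, so that all pairs occur equally often in each block. Let $N^d$ be the total number of cells, and $\lambda=(1-2\tau)/N$ their side.
3. In each cell, divide the concentric cube of side $(1-2\tau)\lambda$ into $\ell^d$ cubes of side $h=(1-2\tau)\lambda/\ell$. Their centers are the points of $\mathcal C$.

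A point inherits the block, question and tag of its cell.

The first observation is uniform among the points that carry one fixed tag. After the action $(c,a)$, we draw the random tag of the question of $c$ and the label $a$. The next observation is uniform among the points in the block of $c$ that carry this tag. Blocks have side at most $\rho\tau$, so (3) holds. The rewards are those of Lemma 4, and the memory size is

$$m=(bN)^d.$$

The agent thus has $b^d$ memory states per cell. The whole construction takes polynomial time.

Let $\omega$ be the volume of the ball $\{x:\|x\|\le1\}$. Writing $[y]_+=\max\{y,0\}$, define

$$\kappa=\int_0^\infty2x\left[1-3\tau-\omega\left(\frac{x}{(1-2\tau)^2}+\frac b{2\ell}\right)^{d}\right]_+dx.\tag{7}$$

This is a perturbed form of the sphere bound in vector quantization [25].

**Proposition 5.** *If the instance has value one, then $\mathrm{MEU}_{\lfloor m/D\rfloor}=\mathrm{MEU}_\infty$. If it has value at most $\tau^2/J$, then every $m$-state strategy with $\sum_{t=1}^nE\|e_t\|^2\le\Lambda m^{-2/d}$ has the following properties for $t=2,\dots,n$:*

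*(i) the distribution of $O_t$ is within total variation distance $2\tau$ of the uniform distribution on $\mathcal C$;*

*(ii) $E\|e_t\|^2\ge(1-\rho)^{2n}(t-1)\,\kappa\,m^{-2/d}$.*

PROOF. Suppose that some labeling satisfies all edges. Let the agent store $O_t$, report it, and answer with the label of its question. For $t\ge2$, the tag $(v,\varphi,j)$ of $O_t$ then has $j$ equal to the image under $\varphi$ of the label of $v$. Only a fraction $1/J$ of the points carry such tags, and the fraction that can occur at $t=1$ is no larger. The strategy therefore needs at most $(\ell N)^d/J\le m/D$ states per stage. It attains $\mathrm{MEU}_\infty$ by Lemma 4.

Suppose now that the value is at most $\tau^2/J$, and fix a strategy as in the statement. Let $B$ be the event that $C_t$ and $O_t$ lie in different cells for some $t\le n$. Points in different cells are at distance at least $2\tau\lambda/\sqrt d$. By (4), the event $B$ thus implies $\|e_t\|\ge\tau\lambda/\sqrt d$ for some $t$. As $\lambda m^{1/d}\ge b/2$, Markov's inequality gives

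$$P(B)\le\frac{d\Lambda m^{-2/d}}{\tau^2\lambda^2}\le\frac{4d\Lambda}{\tau^2b^2}\le\tau.$$

To prove (i), let $z$ be the block of $O_1$ and $q$ the question of $O_{t-1}$. The pair $(z,q)$ is uniform. For $t=2$ this holds by the choice of $O_1$. For $t>2$ it holds because the question of each new observation is uniform and independent of the past.

Draw a point $O'$ by the rule used for $O_t$, but from the block $z$, the question $q$ and the label $L_{t-1}$. We take $O'=O_t$ whenever $C_{t-1}$ has block $z$ and question $q$. This is the case outside $B$, since the observations then never leave their first block. Hence $P(O'\ne O_t)\le\tau$. By Lemma 9 in the appendix, applied conditionally on $z$, the tag of $O'$ is within distance $\tau$ of uniform. Given its block and tag, $O'$ is uniform. So $O'$ is within distance $\tau$ of uniform on $\mathcal C$, and (i) follows.

To prove (ii), we measure the part of the error that the agent has forgotten. Let $\xi_t=E[e_t\mid M_t]$ and $\sigma_t=E\|e_t-\xi_t\|^2$, so that $\sigma_t\le E\|e_t\|^2$. For $t\ge2$, put

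$$Y_t=O_t+(1-\rho)\xi_{t-1},\qquad Z_t=C_t+\xi_t.$$

By (4),

$$e_t-\xi_t=(1-\rho)(e_{t-1}-\xi_{t-1})+(Y_t-Z_t).$$

The second term is a function of $(M_{t-1},O_t)$. The first has mean zero given this pair, because $O_t$ is independent of the earlier observations given $M_{t-1}$. Therefore

$$\sigma_t=(1-\rho)^2\sigma_{t-1}+E\|Y_t-Z_t\|^2.\tag{8}$$

It remains to show that the last term is at least $\kappa m^{-2/d}$.

Each memory state that occurs at stage $t$ determines a report and a value of $Z_t$. Attach that value to the cell of the report, and let $m_G$ be the number of values attached to the cell $G$. The average of $m_G$ over all cells is at most $b^d$. Outside $B$, the value $Z_t$ is attached to the cell of $O_t$.

Condition on $M_{t-1}$ and on the cell $G$ of $O_t$. Then $Y_t$ is uniform on a translate of the $\ell^d$ points of $G$. The cubes of side $h$ around these points have disjoint interiors, and each lies within distance $h/2$ of its center. Comparing volumes, any ball of radius $r$ contains at most a fraction

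$$\nu(r)=\omega\left(\frac{r+h/2}{\ell h}\right)^d$$

of the points. So $Y_t$ is within distance $r$ of a value attached to $G$ with conditional probability at most $\min\{1,m_G\,\nu(r)\}$. Averaging this bound by means of (i), and adding $P(B)$, we get

$$P(\|Y_t-Z_t\|\le r)\le b^d\nu(r)+3\tau.$$

We have $E\|Y_t-Z_t\|^2=\int_0^\infty2r\,P(\|Y_t-Z_t\|>r)\,dr$ and $\ell h=(1-2\tau)^2\,b\,m^{-1/d}$. The substitution $r=xm^{-1/d}$ shows that the integral is at least $\kappa m^{-2/d}$. Iterating (8) gives (ii). □

We can now prove the main result.

**Theorem 6.** *Fix $k\ge2$, $n\ge2$, $D\ge1$, and a constant $c>0$ that satisfies one of the following conditions:*

*(a) $c\le n(n-1)/300$;*

*(b) $k=2$ and $c<n(n-1)/24$;*

*(c) $k=n=2$ and $c<4/27$.*

*Given a multistage limid with $k$ hidden states and $n$ stages, a memory size $m$ and the number $\mathrm{MEU}_\infty$, it is NP-hard to distinguish between*

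$$\mathrm{MEU}_{\lfloor m/D\rfloor}=\mathrm{MEU}_\infty\qquad\text{and}\qquad\mathrm{MEU}_m<\mathrm{MEU}_\infty-c\,m^{-2/(k-1)}.$$

*In particular, it is NP-hard to find an $m$-state strategy within $c\,m^{-2/(k-1)}$ of $\mathrm{MEU}_m$.*

PROOF. Use the construction with $\Lambda=n^2$ and $\rho=\tau$, where $\tau$ is a small constant. By Proposition 5, instances of value one give the first case. Consider an instance of value at most $\tau^2/J$, and any $m$-state strategy. If $\sum_tE\|e_t\|^2>n^2m^{-2/d}$, then by Lemma 4 the strategy loses more than $c\,m^{-2/d}$, provided that $\tau$ is small. We may therefore assume that (i) and (ii) hold.

For (a) and (b), take $\ell=\lceil b/\tau\rceil$. By Lemma 4 and (ii), the loss is at least

$$\frac{(1-\tau)^{2n}\,\kappa}{R+16n\tau}\cdot\frac{n(n-1)}2\cdot m^{-2/d}.$$

As $\tau\to0$, dominated convergence in (7) gives

$$\kappa\ \longrightarrow\ \kappa_0=\int_0^\infty2x\,[1-\omega x^d]_+\,dx=\frac d{d+2}\,\omega^{-2/d}.$$

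If $d=1$, then $\omega=2$ and $\kappa_0/(2R)=1/24$. In general, the function $\exp((d-\sum_ix_i^2)/2)$ is at least one on the unit ball, and integrating it gives $\omega\le(2\pi e)^{d/2}$. So for $d\ge2$ we have $\kappa_0/(2R)\ge1/(32\pi e)>1/300$. A small enough $\tau$ thus proves (a) and (b).

For (c), take $b$ even and $\ell=3b/2$. There are then $3m/2$ points, at mutual distance at least $h=2(1-2\tau)^2/(3m)$. The report $C_2$ takes at most $m$ values, so (i) gives $P(C_2\ne O_2)\ge\frac13-2\tau$. On this event, either $C_1\ne O_1$ and $\|e_1\|\ge h$, or $e_1=0$ and $\|e_2\|\ge h$. By Lemma 4, the loss is at least

$$\frac{(\frac13-2\tau)(1-2\tau)^4}{1+32\tau}\cdot\frac4{9m^2},$$

which exceeds $c/m^2$ for small $\tau$.

The last assertion follows because a strategy can be evaluated and compared with $\mathrm{MEU}_\infty$ in polynomial time. □

Since $b$ can be made as large as we wish, the theorem remains true if $m$ is required to exceed any given constant. Parts (b) and (c) can therefore be compared with Theorem 3 as in Table 1.

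The transitions of a tracking diagram do not depend on the stage, so the reduction also applies to infinite horizons. Consider the model of Section 2 with stage-independent tables and utility $\sum_{t\ge1}\gamma^{t-1}r^{A_t}(S_t)$. A *finite-state controller* is a strategy that chooses its first memory state from $O_1$ and then uses the same policies at every stage.

**Corollary 7.** *Fix $k\ge2$, $D\ge1$ and a rational $\gamma\in(0,1)$. It is NP-hard to distinguish discounted models in which a controller with at most $m/D$ states matches perfect recall from those in which every $m$-state controller loses more than $\gamma\,m^{-2/(k-1)}/(150(1-\gamma)^2)$.*

PROOF. Use $w_t=\gamma^{t-1}/(1-\gamma)$ in (5), for all $t\ge1$. Then $f_t/\gamma^{t-1}$ does not depend on $t$, and lies in an interval of length $R+16\rho/(1-\gamma)$. The errors $e_t$ are bounded, so (6) holds as a convergent series. Its coefficients are now at least $\gamma^{t-1}$.

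Choose $n$ so that $\sum_{t\le n}(t-1)\gamma^{t-1}\ge0.95\,\gamma/(1-\gamma)^2$. Use the construction with $\Lambda=n^2\gamma^{-n}$, $\rho=\tau$, $\ell=\lceil b/\tau\rceil$, and $2D$ in place of $D$. If the value is one, the strategy in Proposition 5 is a controller with at most $m/D$ states, counting both the initial and the later points.

Otherwise, apply the second part of Proposition 5, which does not involve the rewards, to the first $n$ stages. If its hypothesis on the errors fails, then $\sum_t\gamma^{t-1}E\|e_t\|^2>n^2m^{-2/d}$. If it holds, we use (ii). In both cases the loss is at least

$$\frac{0.95\,(1-\tau)^{2n}\kappa}{R+16\tau/(1-\gamma)}\cdot\frac{\gamma}{(1-\gamma)^2}\,m^{-2/d}.$$

As $\tau\to0$, the first factor tends to $0.95\,\kappa_0/R\ge0.95/(16\pi e)>1/150$. □

## 5. Conclusion

Exact planning in limids was known to be NP-hard with no memory and binary variables [2], while approximate planning was known to be tractable with bounded treewidth and cardinalities [3]. We have located the threshold for approximate planning in multistage limids whose memory is part of the input. Up to an absolute constant, and unless P = NP, the smallest error that can be guaranteed in polynomial time is $n^2m^{-2/(k-1)}$. An algorithm that only approximates the perfect recall solution already attains it. Equivalently, planning to accuracy $\varepsilon$ passes from NP-hard to polynomial at $\frac{k-1}2\log_2(n^2/\varepsilon)\pm O(k)$ bits of memory.

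Some questions remain open. For a binary hidden state and three or more stages, we have only placed the leading constant between $1/24$ and $2/27$. Our hard instances use large sets of actions and observations, and a memory that is large compared with the horizon. We do not know the threshold without these two features, nor for teams of agents with separate memories.

## Appendix A. Supplementary Results

The first lemma is needed for Theorem 3. Its algorithmic part is the standard dynamic program for quantization on a line (compare [11]).

**Lemma 8.** *Let $m\ge3$, let $\Gamma\subseteq[0,w]^2$ be finite and nonempty, and let $p_1,p_2,\dots$ be finitely many nonnegative row vectors of total mass one, with all data rational. A set $\Gamma'\subseteq\Gamma$ of size at most $m$ that maximizes $\sum_j\max_{\alpha\in\Gamma'}p_j\alpha$ can be found in polynomial time. It satisfies*

$$\sum_j\max_{\alpha\in\Gamma'}p_j\alpha\ \ge\ \sum_j\max_{\alpha\in\Gamma}p_j\alpha-\frac{4w}{27(m-2)^2}.$$

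PROOF. Rescale so that $w=1$. Regard each $\alpha$ as the line $x\mapsto\alpha_1x+\alpha_2(1-x)$, and the vectors $p_j$ as a probability distribution over $x\in[0,1]$. Let the upper envelope of $\Gamma$ on $[0,1]$ consist of lines with slopes $s_1<\dots<s_I$ in $[-1,1]$. The $i$th line is maximal on $[x_{i-1},x_i]$, where $0=x_0<\dots<x_I=1$.

We may restrict attention to these lines. Indeed, any chosen line can be replaced by the envelope line at the mean of the beliefs it serves. For envelope lines $l_1,l_2,\dots$ chosen in order of slope, the maximum equals $l_1+\sum_i[l_{i+1}-l_i]_+$. The objective is thus a sum over consecutive chosen lines, and it is maximized by a longest path with at most $m$ nodes in an acyclic graph.

For the bound, we choose lines at random. Define a measure $\mu$ on $[s_1,s_I]$ as $(m-2)/2$ times the sum of two measures: half the Lebesgue measure, and a mass $x_i-x_{i-1}$ at each $s_i$. Its total mass is at most $m-2$. Draw $\theta$ uniformly from $(0,1]$, and select the slopes at which the cumulative mass first reaches $\theta,\theta+1,\theta+2,\dots$. This selects at most $m-2$ slopes, and it hits any closed interval $\mathcal I$ with probability $\min\{1,\mu(\mathcal I)\}$. Select also $s_1$ and $s_I$.

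For each selected slope, take the supporting line of the envelope with that slope. It is a convex combination of two consecutive envelope lines. Replacing it by one of these at random, with the corresponding probabilities, cannot decrease the expected maximum. So it suffices to bound the expected loss of the supporting lines at a fixed $x$.

Let $g(s)$ be the gap at $x$ between the envelope and its supporting line of slope $s$. The function $g$ is convex with minimum zero. Its derivative on $(s_i,s_{i+1})$ is $x_i-x$, so the derivative jumps by $x_i-x_{i-1}$ at each interior $s_i$. The loss is the minimum of $g$ over the selected slopes, and it is at most $g_0=\min\{g(s_1),g(s_I)\}$. For $0\le y<g_0$, it exceeds $y$ with probability $[1-\mu\{g\le y\}]_+$. Hence, for some $H\in[0,g_0]$, the expected loss is

$$\int_0^H\big(1-\mu\{g\le y\}\big)\,dy=H-\int\psi\,d\mu,\qquad\text{where }\psi=[H-g]_+.$$

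Assume $H>0$, as there is nothing to prove otherwise. The support of $\psi$ is an interval of some length $a>0$. On that interval, $\psi$ is concave, vanishes at both ends and has maximum $H$. Therefore $\int\psi\,ds\ge aH/2$. Integration by parts and the Cauchy–Schwarz inequality give

$$\sum_i(x_i-x_{i-1})\,\psi(s_i)=\int(\psi')^2\,ds\ge\frac{(2H)^2}a.$$

It follows that

$$\int\psi\,d\mu\ge\frac{m-2}2\left(\frac{aH}4+\frac{4H^2}a\right)\ge(m-2)H^{3/2}.$$

The maximum of $H-(m-2)H^{3/2}$ over $H\ge0$ is $4/(27(m-2)^2)$. Averaging over $x$ shows that some choice of at most $m$ lines meets the bound. □

The second lemma is needed for Proposition 5.

**Lemma 9.** *Consider a label cover instance of value at most $\tau^2/J$. Let $q$ be a uniform question, and let $a$ be a random label that may depend on $q$ in any way. Then the random tag of $q$ and $a$ is within total variation distance $\tau$ of uniform on $\mathcal T$.*

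PROOF. By regularity, $qv$ is a uniform edge and $v$ is uniform in $W$. Let $\mu_v$ be the distribution of $\pi_{qv}(a)$ given $v$, and label $v$ with a most probable value of $\mu_v$. The label $a$ then satisfies the edge with probability $E_v\max_x\mu_v(x)$. Given $q$, the neighbor $v$ is independent of $a$, so the best fixed label for each question does at least as well. Hence $E_v\max_x\mu_v(x)\le\tau^2/J$.

For fixed $v$ and $j$, and a uniform map $\varphi$, the quantity $\mu_v(\varphi^{-1}(j))$ has mean $1/J$. Its variance is at most $\sum_x\mu_v(x)^2/J\le\max_x\mu_v(x)/J$. By the Cauchy–Schwarz inequality, the distance from uniform is

$$\frac12\sum_{j=1}^JE_{v,\varphi}\left|\mu_v(\varphi^{-1}(j))-\frac1J\right|\le\frac J2\sqrt{\frac{\tau^2}{J^2}}\le\tau.\qquad\square$$
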